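# Equal Sample Sizes Are Exactly Optimal for Equivariant Linear Discrimination between Two Equally Likely Normal Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A total of $n$ training observations is to be divided between two $k$-variate normal populations with a common covariance matrix. We minimize the exact expected error rate jointly over the allocation and the classification rule. Suppose first that the covariance matrix is unknown, the populations are equally likely, $n\ge4$ is even and $k\le n-2$. Then Fisher's rule with equal sample sizes is strictly better, at every positive Mahalanobis distance, than every affine equivariant linear rule with unequal sample sizes. This includes logistic regression with any invariant correction of its intercept. Suppose next that the covariance matrix and the distance $\Delta$ are known and $k\ge2$. Then, for arbitrary rules and prior probabilities $\pi_0,\pi_1$, the minimax sample sizes differ by less than $3+4|\log(\pi_1/\pi_0)|/\Delta^2$, whatever the values of $n$ and $k$.

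KEY WORDS: Balanced design; Finite-sample optimality; Fisher's linear discriminant function; Logistic regression; Minimax classification.

## 1 INTRODUCTION

Let $H_0$ and $H_1$ be the populations $N_k(\mu_0,\Sigma)$ and $N_k(\mu_1,\Sigma)$, with positive prior probabilities $\pi_0$ and $\pi_1$. Put
$$\Delta=\{(\mu_1-\mu_0)'\Sigma^{-1}(\mu_1-\mu_0)\}^{1/2}>0,\qquad \lambda=\log(\pi_1/\pi_0).$$
A training sample $T$ contains $n_i\ge1$ independent observations from $H_i$, where $n=n_0+n_1$ is fixed. Write $\bar X_i$ for the sample means, $\bar X$ for the overall mean, and $S$ for the within-sample matrix of sums of squares and products.

A rule uses $T$ to classify a new observation $X$. Let $e_i$ be its probability of error, averaged over $T$, when $X$ comes from $H_i$. The *expected error rate* is $\pi_0e_0+\pi_1e_1$. The design problem is to choose $n_0$ and $n_1$.

J. A. Anderson (1972) conjectured, in connection with logistic discrimination, that balanced samples are on average better than unbalanced ones. Kao and McCabe (1991) examined this for normal discrimination and logistic regression, using the term of order $1/n$ in the expansion of Efron (1975). For both methods, balance minimizes that term when $\pi_1=.5$. For other priors the optimal fraction generally differs from one half, but they found the gain to be small. Their analysis holds $k$ and $\Delta$ fixed as $n\to\infty$, so it does not identify the best design for any given $n$.

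Exact optimality theory for this model has concerned the choice of a rule when the sample sizes are given. In particular, Fisher's rule is known to be the best invariant rule when the sample sizes and the priors are equal; see Sitgreaves (1952) and Das Gupta (1965, 1979) for this theory. Later comparisons of allocations have been empirical (Weiss and Provost 2003) or asymptotic. The closest is that of Lyu, Zhou and Zhong (2025). They show that the limiting error of a rebalanced support vector machine improves with balance when $k$ and $n$ grow proportionally.

We give two exact results. The first concerns the following class. A *score rule* computes a vector $\hat\delta(T)\ne0$ and assigns $X$ to $H_1$ with a probability $\psi(T,\hat\delta'(X-\bar X))$. We require these functions to be measurable, and to be defined whenever $S$ is nonsingular and $\bar X_1\ne\bar X_0$. The rule is *equivariant* if
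$$\hat\delta(AT+b)=(A')^{-1}\hat\delta(T),\qquad \psi(AT+b,\cdot)=\psi(T,\cdot)\tag{1.1}$$
for every invertible affine transformation of the observations. The rule may depend on $n_0$, $n_1$ and the true $\Delta$.

Every affine equivariant linear rule $\hat\alpha+\hat\delta'X>0$ belongs to this class. One example is *normal discrimination*, where $\hat\delta\propto S^{-1}(\bar X_1-\bar X_0)$; with the cutoff at the midpoint of the sample means, we call it *Fisher's rule*. Another is *logistic regression*, with any invariant correction of the intercept and any equivariant convention for separated samples. When $k=1$, the class contains all affine invariant rules.

Theorem 3.1 shows that, for $\pi_1=.5$, even $n\ge4$ and $k\le n-2$, Fisher's rule with $n_0=n_1$ is the best combination of an allocation and an equivariant score rule, simultaneously for all $\Delta$. Theorem 3.2 allows all rules and all priors, but assumes that $\Sigma$ and $\Delta$ are known and $k\ge2$. It bounds the optimal value of $|n_1-n_0|$ independently of $n$ and $k$.

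The difficulty is that imbalance is not a pure loss of information. It makes $\bar X_1-\bar X_0$ less precise, but it also makes the distance from $X$ to $\bar X$ informative about the origin of $X$. The proofs compare these two effects.

## 2 PRELIMINARY THEOREMS

We may take $\Sigma=I$ and $\mu_1-\mu_0=\Delta\theta$, where $|\theta|=1$. Define
$$U=\sqrt{\frac{n_0n_1}{n}}\,(\bar X_1-\bar X_0),\qquad V=\sqrt{\frac n{n+1}}\,(X-\bar X).$$
Let $W$ be the $(n-2)\times k$ matrix of orthonormal within-sample contrasts, so that $S=W'W$. The centered training sample is equivalent to $(U,W)$. The variables $U,V,W$ are independent, the entries of $W$ are independent standard normal, and
$$U\sim N_k(v\theta,I),\qquad V\sim N_k((x\pm h)\theta,I).\tag{2.1}$$
The upper sign corresponds to $H_1$, and
$$v=\Delta\sqrt{\frac{n_0n_1}{n}},\qquad h=\frac\Delta2\sqrt{\frac n{n+1}},\qquad x=\frac{n_0-n_1}{n}\,h.$$
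With $v_*=\Delta\sqrt n/2$, we have
$$v^2+(n+1)x^2=(n+1)h^2=v_*^2.\tag{2.2}$$
The balanced design is $(v,x)=(v_*,0)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $g(t)=2\Phi(t)-1$. Densities on the unit sphere are relative to the uniform distribution.

The first two theorems use familiar equivariance and reflection arguments. We include their proofs for completeness.

**Theorem 2.1.** Let $k\le n-2$. Let $u=\hat\delta/|\hat\delta|$, where $\hat\delta$ satisfies (1.1), and let $u_F=S^{-1}U/|S^{-1}U|$. Given $U$, the variable $|u'U|$ is stochastically no larger than $u_F'U$. The conditional density of $u_F$ at a point $\omega$ is proportional to $(\omega'U/|U|)_+^{\,n-k-1}$.

*Proof.* The case $k=1$ is immediate. Otherwise, rotate so that $U$ points along the first axis. Write $W=(w,W_2)$, where $w$ is the first column, and put $b=(W_2'W_2)^{-1}W_2'w$. Given $W_2$ and $w-W_2b$, the vector $b$ is $N(0,(W_2'W_2)^{-1})$.

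Let $(d_1,d_2)$ be the value of $\hat\delta$ when $w$ is replaced by $w-W_2b$. The shear $(z_1,z_2)\mapsto(z_1+b'z_2,z_2)$ fixes $U$ and restores $w$. Hence
$$\hat\delta=(d_1,\ d_2-d_1b).$$
If $d_1=0$, then $u'U=0$. Otherwise, the tangent of the acute angle between the lines of $u$ and $U$ is $|b-d_2/d_1|$. For Fisher's direction, $d_2=0$. A centered normal distribution gives a ball of given radius the greatest probability when the ball is centered at zero (T. W. Anderson 1955). This proves the first assertion.

Integrating over the Wishart matrix $W_2'W_2$ shows that $b$ has density proportional to $(1+|b|^2)^{-(n-1)/2}$. A uniform direction corresponds to the density $(1+|b|^2)^{-k/2}$, up to a constant. Since $u_F'U/|U|=(1+|b|^2)^{-1/2}$, the second assertion follows. ∎

**Theorem 2.2.** Let $e$ and $f$ be unit vectors. Suppose that the random unit vector $\omega$ has density $q(|\omega'e|)$, where $q$ is nondecreasing. Then $|\omega'f|$ is stochastically nondecreasing in $|e'f|$.

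*Proof.* We may assume $k\ge2$. By rotational symmetry, it suffices to compare $e_\pm=(\cos a,\pm\sin a,0,\ldots)$ for $f=(\cos b,\sin b,0,\ldots)$, where $0\le a\le b$ and $a+b\le\pi/2$. Let $\omega^*$ be $\omega$ with its second coordinate negated. For bounded nondecreasing $\chi$, the expectation of $\chi(|\omega'f|)$ under $e_+$ minus that under $e_-$ is
$$\int_{\omega_1\omega_2>0}\{q(|\omega'e_+|)-q(|\omega'e_-|)\}\{\chi(|f'\omega|)-\chi(|f'\omega^*|)\}\,d\omega.$$
Both factors are nonnegative. ∎

The next two theorems bound what can be gained from imbalance in one dimension. For $a,b,x\ge0$, define
$$M_x(a,b)=\sup_t\{ae^{-t^2/2}-be^{-(t+2x)^2/2}\}.$$
The supremum may be restricted to $t\ge0$, so $M_x$ is nondecreasing in $x$. It is convex and positively homogeneous in $(a,b)$, nonincreasing in $b$, and 1-Lipschitz in $a$. Also, $M_0(a,b)=(a-b)_+$.

**Theorem 2.3.** For $0\le x<h$ and $0<p<1$, the total variation distance between the two distributions
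$$pN(x\pm h,1)+(1-p)N(-(x\pm h),1)$$
is at most $g(h)\{M_x(p,1-p)+M_x(1-p,p)\}$.

*Proof.* Put $G(t)=\Phi(t+h)-\Phi(t-h)$ and
$$f(t)=pG(t)-(1-p)G(t+2x).$$
The difference of the two densities at $t+x$ is $-f'(t)$. It is a combination of four normal densities whose coefficients, ordered by their means, have signs $+,-,-,+$. (When $x=0$, these terms merge in pairs.) By Descartes' rule for exponential sums, $f'$ changes sign at most twice. Since $f$ vanishes at $\pm\infty$, the distance is
$$\tfrac12\int|f'|=\sup f+\sup(-f).$$

Write $G=g(h)e^{-\Psi}$. Then $\Psi\ge0$. Also $\Psi''\le1$, because
$$e^{t^2/2}G(t)=\int_{-h}^h e^{ts}\varphi(s)\,ds$$
is log-convex. Therefore
$$0\le\Psi(t-\Psi'(t))\le\Psi(t)-\tfrac12\Psi'(t)^2,$$
and so $\tau=\sqrt{2\Psi}$ is 1-Lipschitz. It follows that
$$f(t)\le g(h)\{pe^{-\tau(t)^2/2}-(1-p)e^{-(\tau(t)+2x)^2/2}\}\le g(h)M_x(p,1-p).$$
In the same way, $-f(t)\le g(h)M_x(1-p,p)$. ∎

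Now define
$$N(v,x)=\int_{-\infty}^\infty M_x(\varphi(r-v),\varphi(r+v))\,dr.$$
This function is continuous, and $N(v,0)=g(v)$. The following inequality is the main step toward Theorem 3.1.

**Theorem 2.4.** Let $n\ge4$, and let $v_1,x_1,v_*>0$ satisfy
$$v_1^2+(n+1)x_1^2=v_*^2,\qquad 2\le n\sqrt{n+1}\,\frac{x_1}{v_*}\le n-2.\tag{2.3}$$
Then $N(v_1,x_1)<g(v_*)$.

*Proof.* We construct a path from $(v_*,0)$ to $(v_1,x_1)$ along which $N$ decreases.

(a) *Derivatives of $N$.* Let $v,x>0$. With $t=Y-x$, the expression maximized in the definition of the integrand is $C\sinh P$, where
$$P=vr+xY,\qquad C=2\varphi(r)e^{-(Y^2+v^2+x^2)/2}.$$
At a maximum, $P>0$ and $Y=x\coth P$. The maximizer is unique, because $vr=P-x^2\coth P$ increases from $-\infty$ to $\infty$ on $P>0$. Along the curve of maximizers, put $Z=x/\sinh P$. Then
$$Y^2=Z^2+x^2,\qquad dY=-\frac{Z^2}{x}\,dP,\qquad v\,dr=(1+Z^2)\,dP.$$

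The partial derivatives of $C\sinh P$ with respect to $x$ and $v$, evaluated at the maximizer, are $CZ$ and $C(r\cosh P-v\sinh P)$. They are dominated by integrable functions of $r$, locally uniformly in $(v,x)$. Along the curve,
$$d(C\cosh P)=-C(r\cosh P-v\sinh P)\,dr-CZ\,dY,$$
and $C\cosh P$ vanishes at both ends. With $I_j=\int_0^\infty CZ^j\,dP$, we obtain
$$\frac{\partial N}{\partial x}=\frac{I_1+I_3}{v},\qquad \frac{\partial N}{\partial v}=\frac{I_3}{x}.$$
Thus, along a path $v^2+x^2=B(x)^2$,
$$v\frac{dN}{dx}=I_1+\frac{BB'}{x}I_3.\tag{2.4}$$

(b) *A bound for $I_1/I_3$.* Let $\rho=x/B$. We show that
$$I_1/I_3\le2+\log(1/\rho)\qquad\text{if }\rho\le1/\sqrt5.\tag{2.5}$$
Since $Z\,dP=-x\,dZ/Y$, we have $I_3/I_1=EZ^2$, where $Z$ has density proportional to
$$w(Z)=Y^{-1}e^{-(r^2+Z^2)/2},\qquad Z>0.$$
Here
$$Z\frac{dr}{dZ}=-\frac{x(1+Z^2)}{vY},\qquad vr=P-xY\ge\frac xY-xY,$$
where the inequality uses $P\ge\tanh P=x/Y$. With $\kappa=x^2/v^2$, it follows that
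$$\begin{aligned}
\frac{(Zw)'}{w}&\ge1-\frac{Z^2}{Y^2}-Z^2+\kappa(1+Z^2)\Big(\frac1{Y^2}-1\Big)\\
&=-(1+\kappa)Z^2+\frac{\kappa+(1-\kappa)x^2}{Z^2+x^2}\\
&\ge-(1+\kappa)Z^2+\min\{1-\kappa,\ \kappa/Z^2\}.
\end{aligned}$$
Put $c=1/(1-2\rho^2)$ and $z_0^2=c\rho^2$. Because $1+\kappa=1/(1-\rho^2)$, this becomes
$$(1-\rho^2)\frac{(Zw)'}{w}\ge-Z^2+c^{-1}\min\{1,z_0^2/Z^2\}.\tag{2.6}$$

We integrate by parts against the bounded function
$$Q(Z)=c+\frac1{1-\rho^2}\int_0^Z\Big(1-\frac{z_0^2}{z^2}-z^2\Big)_+\frac{dz}{z}.$$
Since $ZwQ$ vanishes at $0$ and $\infty$, and $Q\ge c$, (2.6) gives
$$E(QZ^2)\ge E\Big[\min\Big\{1,\frac{z_0^2}{Z^2}\Big\}+\Big(1-\frac{z_0^2}{Z^2}-Z^2\Big)_+\Big]\ge1-EZ^2.$$
Hence $I_1/I_3\le1+\sup Q$. The positive part in the definition of $Q$ vanishes outside $[\rho,1]$ and is at most $1-2\rho$. Therefore
$$\frac{I_1}{I_3}\le1+\frac1{1-2\rho^2}+\frac{1-2\rho}{1-\rho^2}\log\frac1\rho.$$
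This implies (2.5) provided that
$$\frac{2\rho(1-\rho^2)}{(1-2\rho^2)(2-\rho)}\le\log\frac1\rho.$$
The left side increases with $\rho$ and the right side decreases. At $\rho=1/\sqrt5$, the left side is below $.77$ and the right side exceeds $.80$. This proves (2.5).

(c) *The path.* Take
$$B(x)^2=v_*^2-x^2\{n+\log(x_1/x)\},\qquad0<x\le x_1.$$
This path has the required endpoints, and
$$-BB'/x=n-\tfrac12+\log(x_1/x).$$
Thus $B$ decreases, and (2.3) gives
$$\frac1{\rho^2}\ge\frac{v_*^2}{x_1^2}-n\ge\frac{n(5n-4)}{(n-2)^2}>5.$$
In particular, $v>0$ along the path. By (2.5) and the lower bound in (2.3),
$$\frac{I_1}{I_3}\le2+\log\frac{n\sqrt{n+1}}2+\log\frac{x_1}x.$$
So (2.4) is negative if
$$\log\frac{n\sqrt{n+1}}2<n-\frac52.$$
At $n=4$ this says $20<e^3$, which is true. For $n\ge4$, the right side grows faster than the left. ∎

The last preliminary result is needed for known $\Sigma$. Let $k\ge2$. For $\theta$ uniform on the unit sphere, put
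$$F(t)=Ee^{t\theta_1},\qquad\Lambda=\log F,\qquad A=\Lambda'.$$
The function $A$ is the ratio of the modified Bessel functions of orders $k/2$ and $k/2-1$. For $t>0$ it satisfies $0<A<1$ and
$$A'=1-A^2-(k-1)A/t>0.\tag{2.7}$$
We use the following bound of Amos (1974):
$$A(t)\ge\frac{t}{(k-1)/2+\{t^2+(k+1)^2/4\}^{1/2}}.$$
It is equivalent to $(t^2+k)(A/t)^2+(k-1)A/t\ge1$, and hence by (2.7) to
$$A'\le kA^2/t^2.\tag{2.8}$$

The function $A$ is also concave. Indeed, $A(t)=t/k-t^3/\{k^2(k+2)\}+O(t^5)$, so $A''<0$ near zero. Differentiation of (2.7) shows that $A'''=-2A'^2-4AA'/t<0$ at any positive zero of $A''$. There can therefore be no first such zero.

**Theorem 2.5.** Let $k\ge2$ and $r,s,K>0$, and suppose that
$$c\ge\max\Big\{1,\ \frac{2kK}{k-1}[\Lambda(r)-\Lambda(s)]\Big\}.$$
Then
$$A(r)^2-A(s)^2<c\{A(r)^2+A(s)^2-2A(r)A(s)A(Krs)\}.\tag{2.9}$$

*Proof.* The right side is positive, so we may assume $r>s$. Define $t,t_0>0$ by
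$$e^t=\frac{A(r)}{A(s)},\qquad\sinh t_0=\frac{k-1}{2Krs}.$$
Then (2.9) reads $\sinh t<c\{\cosh t-A(Krs)\}$. By (2.7), $A(Krs)<e^{-t_0}$. It is therefore enough to prove
$$\sinh t\le c(\cosh t-e^{-t_0}).$$

If $t\le t_0$, this follows from $c\ge1$. If $t>t_0$, the right side is at least $c\sinh t_0$. Using first (2.8) and then the concavity of $A$, we have
$$\begin{aligned}
\sinh t&=\frac{A(r)+A(s)}2\Big(\frac1{A(s)}-\frac1{A(r)}\Big)\le\frac{A(r)+A(s)}2\cdot\frac{k(r-s)}{rs}\\
&\le\frac{k\{\Lambda(r)-\Lambda(s)\}}{rs}\le c\sinh t_0.\qquad∎
\end{aligned}$$

## 3 MINIMIZATION OF THE EXPECTED ERROR RATE

### 3.1 Unknown Covariance Matrix

With equal sample sizes, Fisher's rule assigns $X$ to $H_1$ when $u_F'V>0$. By (2.1), its two error probabilities have a common value $e_F$, given by
$$1-2e_F=E_{v_*}g(h\xi),\qquad\xi=u_F'\theta.\tag{3.1}$$
The subscript indicates the value of $v$ in the distribution of $U$.

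**Theorem 3.1.** Let $n\ge4$ be even, $1\le k\le n-2$ and $\Delta>0$. For every allocation $n_0+n_1=n$ and every equivariant score rule,
$$\tfrac12(e_0+e_1)\ge e_F.$$
The inequality is strict if $n_0\ne n_1$.

*Proof.* By interchanging the populations, assume $n_0\ge n_1$. Then $0\le x<h$. By equivariance, the error probabilities do not depend on $\theta$, so we may take $\theta$ to be uniform on the sphere.

(a) *Reduction to one dimension.* Given $(U,W)$, the density of $\theta$ is proportional to $e^{vU'\theta}$. Let $u=\pm\hat\delta/|\hat\delta|$, with the sign chosen so that $R=u'U\ge0$. Condition also on $c=|u'\theta|$. Reflection in the hyperplane orthogonal to $u$ shows that $u'\theta=c$ has conditional probability
$$p=\frac{e^{vcR}}{e^{vcR}+e^{-vcR}}.$$
None of these conditional distributions depends on the origin of $X$.

The rule uses $X$ only through $u'V$. Theorem 2.3, applied with $(xc,hc)$, therefore gives
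$$1-e_0-e_1\le E\,J(c,R),\tag{3.2}$$
where
$$J(c,R)=g(hc)\{M_{xc}(p,1-p)+M_{xc}(1-p,p)\}.$$
The expression in braces is convex in $p$ and symmetric about $1/2$. It is thus nondecreasing for $p\ge1/2$. It is also nondecreasing in $xc$. Hence $J$ is nondecreasing in each argument.

(b) *Reduction to Fisher's direction.* Giving $\theta$ a random sign does not change $c$, and makes the conditional density of $\theta$ proportional to $\cosh(vU'\theta)$. By Theorem 2.2, $E\{J(c,R)\mid U,W\}$ is a function of $(|U|,R)$ that is nondecreasing in $R$. By Theorem 2.1, replacing $u$ by $u_F$ can only increase the right side of (3.2). Thus
$$1-e_0-e_1\le E_vJ(|\xi|,u_F'U).\tag{3.3}$$

By rotational symmetry, we may now fix $\theta$ again. Decompose $U$ into components parallel and orthogonal to $u_F$. Theorem 2.1 shows that $(u_F,u_F'U)$ has density
$$\varphi(r-v\xi)\,q_v(r,\xi)$$
at $(\omega,r)$, where $r>0$, $\xi=\omega'\theta$ and
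$$q_v(r,\xi)=C_{n,k}\,E\Big[\Big(\frac{r^2}{r^2+Q}\Big)^{(n-k-1)/2}\Big].$$
Here $Q$ is noncentral chi-square with $k-1$ degrees of freedom and noncentrality $v^2(1-\xi^2)$; when $k=1$, $Q=0$. The function $q_v$ is positive, even in $\xi$, nondecreasing in $r$ and nonincreasing in $v$.

For $\xi>0$, put $z=e^{2v\xi r}$ and
$$L(r,\xi)=\tfrac12\{1+z-M_{x\xi}(z,1)-M_{x\xi}(1,z)\}.$$
Since $M$ is 1-Lipschitz in its first argument and nonincreasing in its second, $L$ is nondecreasing in $r$. Pairing $\omega$ with $-\omega$ in (3.3) and (3.1), we obtain
$$1-e_0-e_1\le E_vg(h|\xi|)-2\int_{\xi>0}g(h\xi)\int_0^\infty q_v\,\varphi(r+v\xi)L\,dr\,d\omega\tag{3.4}$$
and
$$1-2e_F=E_{v_*}g(h|\xi|)-2\int_{\xi>0}g(h\xi)\int_0^\infty q_{v_*}\,\varphi(r+v_*\xi)\,dr\,d\omega.\tag{3.5}$$
If $n_0=n_1$, then $v=v_*$ and $L=1$, and the theorem follows.

(c) *Comparison of the designs.* Suppose that $n_0>n_1$, so that $v<v_*$. The variable $|U'\theta|/|U|$ is stochastically nondecreasing in $v$. By Theorems 2.1 and 2.2, applied to $u_F$ with a random sign, so is $|\xi|$. Hence
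$$E_vg(h|\xi|)\le E_{v_*}g(h|\xi|).\tag{3.6}$$

Fix $\xi>0$ and let
$$D(r)=\varphi(r+v\xi)L(r,\xi)-\varphi(r+v_*\xi).$$
Since $n$ is even, $2\le n_0-n_1\le n-2$. By (2.2), the triple $(v\xi,x\xi,v_*\xi)$ satisfies (2.3). Theorem 2.4 gives
$$2\int_0^\infty D(r)\,dr=g(v_*\xi)-N(v\xi,x\xi)>0.$$

The ratio $\varphi(r+v_*\xi)/\varphi(r+v\xi)$ decreases in $r$, while $L$ is nondecreasing. So either $D\ge0$ throughout, or $D$ changes sign once, from negative to positive, at some $r_0>0$. In the second case,
$$\int q_vD\,dr\ge q_v(r_0,\xi)\int D\,dr.$$
In both cases $\int q_vD\,dr>0$. Because $q_v\ge q_{v_*}$, the inner integral in (3.4) strictly exceeds that in (3.5). Together with (3.6), this gives $1-e_0-e_1<1-2e_F$. ∎

A stratified sample carries no information about $\pi_1$, so it is also natural to guard against the least favorable prior. Since $\max(e_0,e_1)\ge(e_0+e_1)/2$, we have the following consequence.

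**Corollary 3.1.** Under the conditions of Theorem 3.1, Fisher's rule with equal sample sizes minimizes $\sup_{\pi_1}(\pi_0e_0+\pi_1e_1)$ over all allocations and equivariant score rules, for every $\Delta>0$. No unequal allocation attains the minimum.

### 3.2 Known Covariance Matrix

Now let $\Sigma$ and $\Delta$ be known. Define
$$\mathcal R(n_1,n_0)=\inf\,\sup\,(\pi_0e_0+\pi_1e_1),$$
where the infimum is over all rules and the supremum is over all pairs of means at distance $\Delta$. The dimension may exceed the sample size.

**Theorem 3.2.** Let $\Sigma$ and $\Delta>0$ be known, and let $k\ge2$.

(a) Suppose that $n_0\ge2$, $d=n_1-n_0\ge0$ and
$$d+1\ge\frac k{k-1}\Big(\frac{2\lambda}{\Delta^2}+\frac{d+2}{n+1}\Big).\tag{3.7}$$
Then $\mathcal R(n_1+1,n_0-1)>\mathcal R(n_1,n_0)$.

(b) If $\pi_1=.5$, then for each $n$, $\mathcal R$ is strictly increasing in $|n_1-n_0|$.

(c) If $\pi_1\ge.5$, then for each $n$, every optimal allocation satisfies
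$$-1\le n_1-n_0<3+4\lambda/\Delta^2.$$

*Proof.* We first compute $\mathcal R$. Put
$$y_1=vU+(x+h)V,\qquad y_0=vU+(x-h)V.$$
In this proof, $E$ refers to the reference distribution under which $U$ and $V$ are independent standard normal vectors. Then $\operatorname{Cov}(y_i,y_j)=\Gamma_{ij}I$, where
$$\Gamma_{00}=\epsilon n_1(n_0+1),\quad\Gamma_{11}=\epsilon n_0(n_1+1),\quad\Gamma_{01}=\epsilon n_0n_1,\quad\epsilon=\frac{\Delta^2}{n+1}.$$
If $\theta$ is uniform, the density of $(U,V)$ under $H_i$ relative to the reference distribution, multiplied by $\pi_i$, is
$$p_i=\pi_ie^{-\Gamma_{ii}/2}F(|y_i|).$$
We claim that
$$\mathcal R=E\min(p_0,p_1).\tag{3.8}$$

The rule that chooses the larger $p_i$ is invariant under rigid motions, and has this constant error rate. For the lower bound, take $\theta$ uniform and, independently, $\mu_0\sim N(0,\sigma^2I)$. Besides $U$, $V$ and the ancillary matrix $W$, the data contain only the mean of all $n+1$ observations. Given $\theta$, the origin of $X$ and $(U,V,W)$, this mean is normal. Its expectation has length at most $\Delta$, and its covariance is $\{\sigma^2+(n+1)^{-1}\}I$. As $\sigma\to\infty$, its total variation distance from the centered normal law with that covariance tends uniformly to zero. The Bayes risks therefore converge to the right side of (3.8), which proves the claim.

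(a) We use Gaussian interpolation, as in Slepian (1962). Let $\Gamma(t)$, $0\le t\le1$, move linearly from the matrix for $(n_1,n_0)$ to that for $(n_1+1,n_0-1)$. Then
$$\dot\Gamma_{00}=-\epsilon d,\qquad\dot\Gamma_{01}=-\epsilon(d+1),\qquad\dot\Gamma_{11}=-\epsilon(d+2).$$

For $0<\eta<1$, choose a smooth probability density $\zeta$ supported in $(-\eta,0)$. Replace the minimum in (3.8) by
$$\Psi(p_0,p_1)=\int\min(p_0,e^lp_1)\,\zeta(l)\,dl.$$
This lies between $e^{-\eta}\min(p_0,p_1)$ and $\min(p_0,p_1)$. With $\ell=\log(p_0/p_1)$, its second derivatives satisfy
$$p_0^2\Psi_{00}=p_1^2\Psi_{11}=-p_0p_1\Psi_{01}=-p_0\zeta(\ell).$$

Put $r_i=|y_i|$ and $m_i=\nabla_{y_i}\log p_i=A(r_i)y_i/r_i$. Differentiating the normal density and integrating by parts gives
$$\frac d{dt}E\Psi=E\Big[\frac{\partial\Psi}{\partial t}+\frac12\sum_{i,j}\dot\Gamma_{ij}\,\nabla_{y_i}\!\cdot\nabla_{y_j}\Psi\Big].$$
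This is justified because all the terms grow at most exponentially. The Laplacian of $F(|y|)$ equals $F(|y|)$, so the terms containing first derivatives of $\Psi$ cancel. What remains is
$$\frac d{dt}E\Psi=\frac\epsilon2E\Big[p_0\zeta(\ell)\big\{(d+1)|m_0-m_1|^2-|m_0|^2+|m_1|^2\big\}\Big].\tag{3.9}$$

Given $r_0$ and $r_1$, the directions of $y_0$ and $y_1$ have joint density proportional to $\exp(Ky_0'y_1)$, where $K=\Gamma_{01}/\det\Gamma$. Hence
$$E(m_0'm_1\mid r_0,r_1)=A(r_0)A(r_1)A(Kr_0r_1).$$
To bound $K$, write $\Gamma_{01}=\epsilon a$, where $a=n_0n_1-t(d+1)$. Then $0<a\le(n_1+t)(n_0-t)$, and
$$\det\Gamma=\epsilon^2\{na+(n_1+t)(n_0-t)\}\ge\epsilon^2(n+1)a.$$
Thus $0<K\le\Delta^{-2}$.

Wherever $\ell\le0$,
$$\Lambda(r_0)-\Lambda(r_1)\le\lambda+\tfrac12(\Gamma_{00}-\Gamma_{11})\le\lambda+\tfrac12\epsilon(d+2).$$
By (3.7), Theorem 2.5 applies there with $c=d+1$. The conditional expectation of the braces in (3.9), given $r_0,r_1>0$, is therefore strictly positive wherever $\ell\le0$.

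It remains to preserve strictness as $\eta\to0$. Restrict $r_1$ to a compact interval far enough from zero that the equation $\ell=l$ has a solution $r_0\ge1$ for all $l\in[-1,0]$ and $t\in[0,1]$. Change variables from $r_0$ to $l$. The factor multiplying $\zeta(l)$ is then continuous and positive on a compact set that does not depend on $\eta$. Thus (3.9) has a positive lower bound independent of $t$ and $\eta$. Integrating over $t$ and letting $\eta\to0$ proves (a).

(b) In part (a) we necessarily have $n\ge4$. If $\lambda\le0$, the right side of (3.7) is then at most $2(d+2)/5\le d+1$, so the condition always holds. When $\lambda=0$, $\mathcal R$ is also symmetric in its arguments. This proves (b).

(c) Apply the preceding observation with the populations interchanged. It shows that no allocation with $n_0-n_1\ge2$ is optimal. If an optimal allocation has $j=n_1-n_0\ge2$, then (3.7) must fail at $d=j-2$. Hence
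$$j-1<\frac k{k-1}\Big(\frac{2\lambda}{\Delta^2}+\frac j{n+1}\Big)<\frac{4\lambda}{\Delta^2}+2.\tag{3.10}$$
This proves (c). ∎

When $\pi_1=.5$ and $n_0=n_1$, the rule attaining (3.8) assigns $X$ to the nearer sample mean in the metric of $\Sigma^{-1}$. In this case, neither the optimal design nor the optimal rule requires knowledge of $\Delta$.

## 4 NUMERICAL COMPUTATIONS

Table 1 evaluates two closed-form results for $n=200$, $k=2$ and $\Delta=2$. The first row gives the asymptotically optimal $n_1$ for normal discrimination, from Theorem 3.2 of Kao and McCabe (1991), rounded to an integer. The second gives the values of $n_1$ not excluded by our Theorem 3.2(c) and the first inequality in (3.10).

**Table 1. Size of the sample from $H_1$**

| $\pi_1$ | .50 | .60 | .70 | .80 | .90 | .95 |
|---|---|---|---|---|---|---|
| Normal discrimination, asymptotic | 100 | 110 | 120 | 131 | 140 | 141 |
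| Minimax rule, $\Sigma$ and $\Delta$ known, exact | 100 | 100 | 100 | 100 or 101 | 100 or 101 | 100 or 101 |

The two rows rest on different information. The plug-in rule estimates $\Sigma$ and $\Delta$, and under unequal priors its best imbalance is proportional to $n$. When $\Sigma$ and $\Delta$ are known and used optimally, the imbalance stays bounded.

## 5 CONCLUSIONS

For equally likely normal populations, even $n\ge4$ and $k\le n-2$, the allocation problem has an exact solution over all affine equivariant linear rules. One should take equal samples and use Fisher's rule. No other allocation allows logistic regression, or any other rule in the class, to do as well at any $\Delta>0$. The same design and rule are best against the least favorable prior probabilities.

When $\Sigma$ and $\Delta$ are known and $k\ge2$, no restriction on the rule is needed. Unequal priors then move the minimax design by a number of observations that is bounded independently of $n$ and $k$.

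Several questions remain open. Theorem 3.1 identifies the best pair of a design and a rule; it does not show that balance minimizes the finite-sample error of logistic regression considered alone. For unknown $\Sigma$ and $k\ge2$, we have not treated invariant rules that use more than one linear score of $X$. Nor have we found the exact optimal allocation for unknown $\Sigma$ when $n$ is odd or when unequal priors are specified. All the allocations considered here are fixed before sampling.
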